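\documentclass[a4paper,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{Verifying Coded Computation without Extra Workers: A Sharp Threshold at Double Upload for Universal Linear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the communication needed to verify a private coded computation without waiting for additional workers. For general polynomials, the scheme of Kim, Kruglik and Kiah doubles the download and at least doubles the upload. We show that, over a large field, twice the upload and one additional symbol per response suffice for any collection of polynomials. We then prove that the factor two is a sharp threshold. Our converse concerns one evaluation of a vector-valued polynomial of degree $D$ by $DT+1$ workers, any $T$ of which may collude, in characteristic greater than $D$. It covers schemes with polynomial responses whose encoder and decoder are linear and do not depend on the function. If such a scheme multiplies the upload by $u$, where $1<u<2$, then its relative download overhead is at least $1/(2(u^D-1))$ in the limit of vanishing error. A second construction asymptotically attains the overhead $1/(u^D-1)$. This is exactly optimal among the schemes of this class whose decoder needs the secret key only to check the result, and not to read it.
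\end{abstract}

\begin{IEEEkeywords}
coded computing, verifiability, privacy, upload--download tradeoff, lower bounds
\end{IEEEkeywords}

\section{Introduction}

In coded computation, a Master Node sends encoded data to several Worker Nodes and recovers a function of the data from their responses. Lagrange Coded Computing~\cite{lcc} does this for one polynomial and hides the data from any $T$ workers. Kim, Kruglik and Kiah~\cite{kkk} extended it to several polynomials in one round (their Scheme~4). They also showed that wrong responses can be detected without waiting for more workers, and gave two methods for doing so.
\begin{itemize}
\item \textit{Scheme 4A} repeats the computation on inputs scaled by powers of a secret field element. It applies to general polynomials, but doubles the download and at least doubles the upload.
\item \textit{Scheme 4B} embeds a Freivalds test in the inputs. Its relative download overhead vanishes, but it applies only to polynomials in square matrices.
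\end{itemize}
This leaves open whether general polynomials can be verified with vanishing download overhead, and how much upload this requires.

The same doubling appears elsewhere. Zhang and Wang~\cite{zw} gave several multi-server verification schemes for low-degree polynomials, and the one that needs no additional servers doubles both costs (see~\cite[Table~1]{two}). In private information retrieval, results are verified by querying twice~\cite{two,twice}. Both of these papers also obtain a vanishing download overhead for long files, and in~\cite{two} this rests on the discrete logarithm assumption. The protocol of~\cite{ring} avoids the second query by confining database entries to a small subset of the response alphabet. The methods of~\cite{hof,tang} are specific to matrix products. Download lower bounds without verification were proved in~\cite{fikw}. We are not aware of an earlier lower bound on the joint upload and download overhead of verification.

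In this paper, we determine this tradeoff to within a factor of two, for one evaluation by a universal linear scheme (Definition~\ref{def:lin}) in characteristic greater than the degree. The tradeoff is discontinuous. Suppose that the input has $m$ symbols, the output has $n$ symbols, and the degree is $D$. Over a large field, a worker that receives $2m$ symbols needs to return only $n+1$. A worker that receives $2m-1$ symbols must return at least $n+(1-2\epsilon)n/2^{D+1}$, where $\epsilon$ is the error probability. Our constructions are not limited to one evaluation. They apply to the full multiple-function problem of~\cite{kkk} and keep its recovery threshold.

Section~\ref{sec:pre} formulates the problem and states the main theorem. Section~\ref{sec:sch} gives the constructions and Section~\ref{sec:low} the converse. Section~\ref{sec:num} compares the costs numerically.

\section{Preliminaries}\label{sec:pre}

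Let $[n]=\{1,\dots,n\}$, and let $\FF$ be the field with $q$ elements. We identify $\FF^N$ with the polynomials of degree less than $N$ in a variable $s$. A \emph{form} is a homogeneous polynomial. The row space of a matrix $H$ is $\row H$, and the annihilator of a subspace $S$ is $S^\perp$. We use the Schwartz--Zippel lemma: a nonzero polynomial of total degree $k$ vanishes at a uniform point with probability at most $k/q$.

\subsection{Problem Formulation}

For $j\in[L]$, the Master Node wants to evaluate a public polynomial map $\psi_j:\FF^{m_j}\to\FF^n$ of degree at most $D_j$ on $\ell_j$ inputs. Put $\ell=\sum_j\ell_j$. We assume that $\psi_j(0)=0$, since the Master Node can add constants itself. It sends one message to each of $d$ workers and receives at most one response from each. It then outputs a result or rejects. For a fixed $T\ge1$, we require the following.
\begin{itemize}
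\item \textit{$T$-Security:} the view of any $T$ workers is independent of the inputs.
\item \textit{Correctness:} honest responses are always accepted and give the required values.
\item \textit{$\epsilon$-Soundness:} for all inputs, any $T$ workers that jointly alter their responses cause a wrong result to be accepted with probability at most $\epsilon$.
\end{itemize}
The set of responding workers may be fixed arbitrarily or chosen by the cheating workers. Upload and download are counted in field symbols per worker.

We recall Scheme~4 of~\cite{kkk}, which provides no verification. Assume that $q\ge d+\ell+T$. Choose worker points $\alpha_1,\dots,\alpha_d$, sets $\pmb\beta_j$ of $\ell_j$ data points, and $T$ noise points, all distinct. Let $f_j$, of degree less than $\ell_j+T$, take the inputs of $\psi_j$ on $\pmb\beta_j$ and independent uniform values at the noise points. Worker $i$ receives $(f_j(\alpha_i))_{j\in[L]}$ and returns $h(\alpha_i)$, where
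\[
h(\alpha)=\sum_{j\in[L]}\psi_j(f_j(\alpha))\prod_{k\ne j}\ \prod_{\beta\in\pmb\beta_k}(\alpha-\beta).
\]
Any $T$ workers see uniform shares. At each data point, $h$ is a known nonzero multiple of a required value. The Master Node interpolates $h$ from any
\[
K_4=\max_{j}\{D_j(\ell_j+T-1)+\ell-\ell_j\}+1
\]
responses, and we assume that $d\ge K_4$. For one evaluation of a map $\FF^m\to\FF^n$ of degree $D$, we have $K_4=DT+1$, upload $m$ and download $n$. Our converse concerns this case, and it does not assume Lagrange encoding.

\begin{definition}\label{def:lin}
A \emph{universal linear scheme} uses $DT+1$ workers and is correct for every map $\psi:\FF^m\to\FF^n$ whose coordinates are forms of degree $D$. It operates as follows.
\begin{enumerate}
\item The Master Node draws a key $\kappa$ from a finite distribution and, independently, a uniform noise vector $z$. On input $x$, worker $i$ receives the share
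\[
y_i=A_{i,\kappa}x+Z_{i,\kappa}z+o_{i,\kappa}\in\FF^{M_i}.
\]
For each fixed key, the joint distribution of any $T$ shares is independent of $x$. Each worker may also receive a \emph{hint}, which is an arbitrary function of $\kappa$ and is not counted in the upload.
\item Worker $i$ returns $r_i\in\FF^{N_i}$. This is a polynomial in $y_i$ of total degree less than $q$, which may depend arbitrarily on $\psi$ and on the hint.
\item The Master Node accepts if and only if $\sum_iH_{i,\kappa}r_i=0$. It then outputs $\sum_i\Lambda_{i,\kappa}r_i$.
\end{enumerate}
The key distribution, the hints, the offsets $o_{i,\kappa}$ and all the matrices do not depend on $\psi$, $x$ or $z$. The scheme has \emph{key-free output} if the matrices $\Lambda_{i,\kappa}$ do not depend on $\kappa$.
\end{definition}

For example, Scheme~4A applied to forms of degree $D$ is a universal linear scheme with key-free output, $M_i=2m$ and $N_i=2n$.

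\subsection{Our Contributions}

Fix $D$ and $T$. Call $(u,\tau)$ \emph{achievable} if for every $\epsilon>0$ there is an $\epsilon$-sound universal linear scheme with
\[
M_i\le um,\qquad N_i\le(1+\tau)n\qquad\text{for all }i,
\]
for some $m,n\ge1$ and some field of characteristic greater than $D$. Let $\tau_D(u)$ be the infimum of the achievable $\tau$. Let $\tau^{\rm kf}_D(u)$ be the same infimum for schemes with key-free output.

\begin{theorem}\label{thm:main}
Let $D,T\ge1$ and $u>1$, and put $\theta=1/(u^D-1)$. For universal linear schemes in characteristic greater than $D$, the following hold.
\begin{itemize}
\item[(a)] If $u\ge2$, then $\tau_D(u)=0$.
\item[(b)] If $u<2$, then $\max\{\theta/2,\ \theta-1\}\le\tau_D(u)\le\theta$.
\item[(c)] For every $u>1$, we have $\tau_D^{\rm kf}(u)=\theta$.
\item[(d)] For every integer $c\ge1$, we have $\tau_1(1+1/c)=c-1$.
\end{itemize}
\end{theorem}

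By (d) with $c=2$, the constant $1/2$ in (b) cannot be increased in general. By (c), the download of Scheme~4A is asymptotically optimal for its upload, among schemes with key-free output, exactly when $D=1$. Part (c) also shows that, at any constant upload factor, vanishing overhead requires using the key to read the result.

\section{Verification Schemes}\label{sec:sch}

In all three of our schemes, the Master Node recovers a polynomial in $s$ that should vanish at a secret point. We first illustrate this on the running example of~\cite{kkk}.

\begin{example}\label{ex:one}
Let $X_1,X_2,X_3$ be square matrices with $n$ entries each. The Master Node wants $X_1^2$, $X_2^2$ and $X_1X_2+X_2X_3^2$. For a matrix $X$, let $[X]$ be the polynomial in $s$ whose $n$ coefficients are the entries of $X$. The Master Node draws $\kappa\in\FF$, sets $X_i'=\kappa X_i$, and runs Scheme~4 on the maps
\[
s[X^2]-[X'X]\qquad\text{and}\qquad s[X_1X_2+X_2X_3^2]-[X_1'X_2+X_2'X_3^2].
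\]
The first is evaluated at $(X,X')=(X_1,X_1')$ and $(X_2,X_2')$. Their degrees in the data are still $2$ and $3$, and each has $n+1$ coefficients. Every recovered polynomial equals $s-\kappa$ times a required result. The Master Node divides by $s-\kappa$ and rejects if a remainder is nonzero.
\end{example}

\begin{definition}
Fix $D$, $m$ and $n$. An \emph{$(M,N)$ root encoding} consists of affine maps $E_\kappa:\FF^m\to\FF^M$ and linear maps $\Lambda_\kappa:\FF^N\to\FF^n$, for $\kappa\in\FF$, with the following property. For every $\psi:\FF^m\to\FF^n$ of degree at most $D$ with $\psi(0)=0$, there is a polynomial $g(s;y)$, of degree less than $N$ in $s$ and at most $D$ in $y$, such that
\[
g(\kappa;E_\kappa x)=0\quad\text{and}\quad\Lambda_\kappa\, g(\,\cdot\,;E_\kappa x)=\psi(x)\qquad\text{for all }\kappa,x.
\]
\end{definition}

\begin{proposition}\label{prop:comp}
Suppose that an $(M_j,N_j)$ root encoding exists for $(D_j,m_j,n)$, for each $j\in[L]$. Put $N=\max_jN_j$. Then there is a $T$-secure, correct and $(N-1)/q$-sound scheme that uses any $K_4$ responses, with upload $\sum_jM_j$ and download $N$. For $\ell=1$ and $d=K_4$, it is a universal linear scheme.
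\end{proposition}
\begin{proof}
Draw one uniform $\kappa\in\FF$ and encode each input by its map $E_\kappa$. Run Scheme~4 with each $\psi_j$ replaced by the coefficient vector of its polynomial $g$, padded with zeros to length $N$. The degree bounds $D_j$ still apply. The Master Node discards the padding, checks that all $\ell$ recovered polynomials vanish at $\kappa$, and applies the maps $\Lambda_\kappa$. Security and correctness follow from those of Scheme~4, and the last assertion is immediate from the description.

\noindent\textit{Soundness.} For every key, the shares of $T$ workers are uniform. Hence the errors that these workers add, and the responding set, are independent of $\kappa$. Interpolation is linear and does not use $\kappa$. So the recovered polynomials differ from the true ones by error polynomials that are jointly independent of $\kappa$. Condition on these errors. If all are zero, the output is right. Otherwise, fix a nonzero one. Acceptance requires $\kappa$ to be one of its at most $N-1$ roots.
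\end{proof}

\subsection{Scheme 4C (Double Upload)}

Write coordinate $i$ of $\psi$ as $\psi^{(i)}(x)=\sum_{a\in[m]}x_a\chi_{i,a}(x)$, with $\deg\chi_{i,a}\le D-1$. Set $E_\kappa x=(x,\kappa x)$ and
\[
g(s;y,y')=\sum_{i\in[n]}s^{i-1}\sum_{a\in[m]}(sy_a-y'_a)\,\chi_{i,a}(y).
\]
Let $\Lambda_\kappa$ return the quotient on division by $s-\kappa$. Computing on pairs $(x,\kappa x)$ is a standard defence against additive errors~\cite{amd,gipst}, and testing modulo a secret polynomial goes back to Rabin~\cite{rabin}. Here the workers overlay the two copies of the output with a shift, instead of returning both.

\begin{theorem}[Scheme 4C]\label{thm:C}
For any polynomial maps $\psi_1,\dots,\psi_L$, Scheme~4C is $T$-secure, correct and $n/q$-sound with any $K_4$ responses. Its upload is $2\sum_jm_j$ and its download is $n+1$.
\end{theorem}
\begin{proof}
We have $g(s;x,\kappa x)=(s-\kappa)\sum_is^{i-1}\psi^{(i)}(x)$. This gives a $(2m,n+1)$ root encoding, and Proposition~\ref{prop:comp} applies.
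\end{proof}

The error bound grows with $n$, whereas that of Scheme~4A does not. If we treat blocks of $b$ output coordinates separately, with the same upload, the same proof gives error $b/q$ and download $n+\lceil n/b\rceil$.

\subsection{Scheme 4D (Any Upload Factor)}

We now place the input in a secret subspace of relative dimension about $1/u$. The forms of degree $D$ that vanish on this subspace have relative dimension about $1-u^{-D}$, and any of them can serve as a check. We show that about $n/(1-u^{-D})$ such forms, belonging to different subspaces, span $n$ prescribed forms. We then interpolate them into one polynomial with a secret root.

Fix integers $w>c\ge D$, and put $\cT=(\FF^w)^{\otimes D}$ and
\[
\gamma=\Big(\frac cw\Big)^D+\binom D2c^{D-1}\Big/\binom wD,\qquad \Delta=2w^{2D},\qquad\zeta=\Delta Dc^D .
\]
In the next three propositions, assume that $\gamma<1$ and $q>(2Dw^D)^2$. Call a $c$-dimensional subspace $Y\subseteq\FF^w$ \emph{good} for a subspace $S\subseteq\cT$ if $\dim(S\cap Y^{\otimes D})\le\gamma\dim S$.

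\begin{proposition}\label{prop:good}
Every subspace $S\subseteq\cT$ has a good $Y$.
\end{proposition}
\begin{proof}
Let $F(S)=\mathbb E_Y\dim(S\cap Y^{\otimes D})-\gamma\dim S$, with $Y$ uniform. It suffices to show that $\max F\le0$. We use the standard Harder--Narasimhan argument. We have
\[
F(S+S')+F(S\cap S')\ge F(S)+F(S'),
\]
so the sum of two maximizers is a maximizer. The largest maximizer $S$ is therefore unique, and hence invariant under $GL_w(\FF)$. We may assume that $S\ne0$.

To each multiset of $D$ indices, associate the span of the tensors $e_{i_1}\otimes\dots\otimes e_{i_D}$ having that multiset of indices. Since $q-1>D$, the diagonal matrices act on these spaces by distinct characters. So $S$ is the direct sum of its intersections with them. By invariance under permutation matrices, the intersections belonging to $D$ distinct indices have a common dimension $a$.

We claim that $a\ge1$. View a nonzero $v\in S$ as a multilinear function of $D$ row vectors. The polynomial $v(\xi_1,\dots,\xi_D)\det(\xi_ie_j)_{i,j\le D}$ is nonzero and has degree $2D<q$. Hence $v(\xi_1,\dots,\xi_D)\ne0$ for some linearly independent $\xi_1,\dots,\xi_D$. Take these as the first rows of an invertible matrix $G$. Then $G^{\otimes D}v\in S$ has a nonzero coefficient at $e_1\otimes\dots\otimes e_D$, which proves the claim.

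By invariance, $\dim(S\cap Y^{\otimes D})$ is the same for all $Y$. Take $Y$ to be the span of $e_1,\dots,e_c$. At most $\binom D2c^{D-1}$ tuples in $[c]^D$ have a repeated index. Thus
\[
\dim(S\cap Y^{\otimes D})\le a\binom cD+\binom D2c^{D-1}\le\gamma\, a\binom wD\le\gamma\dim S.\qedhere
\]
\end{proof}

The next proposition gives a subspace design, in the sense of~\cite{gx}, that lies on a curve of bounded degree.

\begin{proposition}\label{prop:curve}
There is a $(w-c)\times c$ matrix $\rho(s)$ of polynomials of degree less than $\Delta$ with the following property. For every subspace $S\subseteq\cT$, the graph $Y(s)=\{(x,\rho(s)x):x\in\FF^c\}$ is good for $S$ for all but at most $\zeta$ values $s\in\FF$.
\end{proposition}
\begin{proof}
Fix $S$, and write $S$ also for a matrix whose columns are a basis of it. If the columns of a $w\times c$ matrix $G$ are a basis of $Y$, then
\[
\rank[\,S\mid G^{\otimes D}\,]=\dim S+c^D-\dim(S\cap Y^{\otimes D}).
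\]
By Proposition~\ref{prop:good}, some minor of order at least $c^D+(1-\gamma)\dim S$ is a nonzero polynomial in $G$. Its degree is at most $Dc^D$. Its product with the top $c\times c$ minor of $G$ has degree less than $q$, so both are nonzero at some $G$. Hence some good $Y$ is the graph of a matrix. Now restrict to $G=\left(\begin{smallmatrix}I\\ \rho\end{smallmatrix}\right)$ and choose a largest minor that is nonzero at this graph. This gives a nonzero polynomial $\mu_S(\rho)$, of degree at most $Dc^D<\sqrt q$, whose nonvanishing implies that the graph of $\rho$ is good for $S$.

Choose $\rho(s)$ uniformly. Its values at $\Delta$ fixed points are independent and uniform. So $\mu_S(\rho(s))$ is the zero polynomial with probability less than $q^{-\Delta/2}$. There are at most $q^{w^{2D}}=q^{\Delta/2}$ subspaces $S$. Hence some $\rho(s)$ makes every $\mu_S(\rho(s))$ nonzero, and each of these polynomials has at most $\zeta$ roots.
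\end{proof}

Put $N'=\lceil(n+w^D+\zeta+1)/(1-\gamma)\rceil$, assume that $q\ge N'$, and fix distinct $s_1,\dots,s_{N'}\in\FF$. Let $I_j\subseteq\cT^*$ be the annihilator of $Y(s_j)^{\otimes D}$. The following union bound is of the kind used for local properties of random linear codes~\cite{lms}.

\begin{proposition}\label{prop:onto}
There is a matrix $(\lambda_{ij})\in\FF^{n\times N'}$ for which the map
\[
I_1\times\dots\times I_{N'}\to(\cT^*)^n,\qquad(\phi_j)_j\mapsto\Big(\sum_j\lambda_{ij}\phi_j\Big)_{i\in[n]},
\]
is surjective.
\end{proposition}
\begin{proof}
By duality, surjectivity fails only if some nonzero $(v_1,\dots,v_n)\in\cT^n$ satisfies $\sum_i\lambda_{ij}v_i\in Y(s_j)^{\otimes D}$ for all $j$. Choose the matrix uniformly, and fix a tuple whose span $S$ has dimension $a\ge1$. The $N'$ sums are independent and uniform in $S$. By Proposition~\ref{prop:curve}, all the containments hold with probability at most
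\[
q^{-a(1-\gamma)(N'-\zeta)}\le q^{-a(n+w^D+1)}.
\]
At most $q^{a(n+w^D)}$ tuples have a span of dimension $a$. The total failure probability is therefore at most $\sum_{a\ge1}q^{-a}<1$.
\end{proof}

\begin{theorem}[Scheme 4D]\label{thm:D}
Fix $D\ge1$, $u>1$ and $\eta>0$, and put $\theta=1/(u^D-1)$. There is an $n_0$ such that the following holds for all $m,n\ge n_0$ and $q\ge(1+\theta+\eta)n$. There is a root encoding with
\[
M\le um,\qquad N\le(1+\theta+\eta)n,
\]
in which $\Lambda_\kappa$ does not depend on $\kappa$.
\end{theorem}
\begin{proof}
Choose $w/c$ slightly below $u$, with $c$ so large that $\gamma<1$ and $1/(1-\gamma)<1+\theta+\eta$. This is possible because $1/(1-u^{-D})=1+\theta$. For large $n_0$, the assumptions on $q$ made above are satisfied.

\noindent\textit{Upload.} Let $b=\lceil(m+1)/c\rceil$. Arrange $(x,1,0,\dots,0)$ as a $c\times b$ matrix $\bar x$, and set
\[
E_\kappa x=\begin{pmatrix}\bar x\\ \rho(\kappa)\bar x\end{pmatrix}\in\FF^{w\times b}.
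\]
Then $M=wb\le(w/c)m+w$, which is at most $um$ for large $m$.

\noindent\textit{Responses.} Let $y\in\FF^{w\times b}$ have columns $y_1,\dots,y_b$, and let $y^{\rm top}$ be its first $c$ rows. Homogenize $\psi^{(i)}$ using the entry $1$. This gives a form $\bar\psi^{(i)}$ of degree $D$ with $\bar\psi^{(i)}(\bar x)=\psi^{(i)}(x)$. We can write
\[
\bar\psi^{(i)}(y^{\rm top})=\sum_{\pmb a\in[b]^D}\omega_{i,\pmb a}(y_{a_1}\otimes\dots\otimes y_{a_D}),\qquad\omega_{i,\pmb a}\in\cT^*.
\]
By Proposition~\ref{prop:onto}, $\omega_{i,\pmb a}=\sum_j\lambda_{ij}\phi_{j,\pmb a}$ for some $\phi_{j,\pmb a}\in I_j$. Put $F_j(y)=\sum_{\pmb a}\phi_{j,\pmb a}(y_{a_1}\otimes\dots\otimes y_{a_D})$. Then $\sum_j\lambda_{ij}F_j(y)=\bar\psi^{(i)}(y^{\rm top})$. Also, $F_j(y)=0$ whenever all columns of $y$ lie in $Y(s_j)$. Let $\Phi(s;y)$ have degree less than $N'$ in $s$ and satisfy $\Phi(s_j;y)=F_j(y)$ for all $j$. Define
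\[
g(s;y)=\Phi(s;y)-\Phi\left(s;\begin{pmatrix}y^{\rm top}\\ \rho(s)y^{\rm top}\end{pmatrix}\right).
\]
Its degree in $y$ is at most $D$. Its degree in $s$ is less than $N=N'+D\Delta$, and $N\le(1+\theta+\eta)n$ for large $n$.

\noindent\textit{Check and output.} At $s=\kappa$ and $y=E_\kappa x$, the two terms of $g$ cancel. At $s=s_j$, the second term vanishes, so $g(s_j;y)=F_j(y)$. Hence $\psi^{(i)}(x)=\sum_j\lambda_{ij}\,g(s_j;E_\kappa x)$, and this linear map does not involve the key.
\end{proof}

By Proposition~\ref{prop:comp}, Scheme~4D also applies to several functions, each with its own upload factor. The construction is not explicit and $n_0$ is large, so we claim only its communication cost.

\subsection{Scheme 4E (for Linear Maps)}

Let $D=1$ and $c\mid m$. Split $x$ into blocks $x_0,\dots,x_{c-1}$ of equal length, and write $\psi^{(i)}(x)=\sum_a\langle v_{i,a},x_a\rangle$. As in MatDot codes~\cite{matdot}, put
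\[
x(s)=\sum_ax_as^a,\qquad v(s)=\sum_{i\in[n]}\sum_av_{i,a}s^{ci-1-a}.
\]
Let $E_\kappa x$ list the coefficients of $y(s)=(s-\kappa)x(s)$, and let $g(s;y)=\langle v(s),y(s)\rangle$.

\begin{theorem}[Scheme 4E]\label{thm:E}
For $D=1$ and $c\mid m$, there is a root encoding with $M=(1+1/c)m$ and $N=c(n+1)$.
\end{theorem}
\begin{proof}
The polynomial $y(s)$ has $c+1$ vector coefficients, and $g$ has degree at most $cn+c-1$ in $s$. We have $g(s;E_\kappa x)=(s-\kappa)\langle v(s),x(s)\rangle$. In the quotient, the term $\langle v_{i',a},x_{a'}\rangle$ contributes to $s^{ci-1}$ exactly when $a'-a=c(i-i')$. This forces $a'=a$ and $i'=i$, so that coefficient is $\psi^{(i)}(x)$.
\end{proof}

\section{Lower Bounds}\label{sec:low}

Throughout this section, the characteristic exceeds $D$, and we fix an $\epsilon$-sound universal linear scheme with $\epsilon>0$. We bound the costs of each worker separately, using only attacks by that worker. Take it to be worker~$1$, and write
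\[
M=M_1,\qquad N=N_1=n+t,\qquad\Lambda_\kappa=\Lambda_{1,\kappa},\qquad H_\kappa=H_{1,\kappa}.
\]

Let $\cP$ and $\cQ$ be the degree-$D$ parts of the symmetric algebras of $\FF^m$ and $\FF^M$. Their dimensions are $p=\binom{m+D-1}D$ and $P=\binom{M+D-1}D$. Given a vector $\psi$ of forms of degree $D$, define $\hat\psi\in\Hom(\cP,\FF^n)$ by letting $\hat\psi(x_1\cdots x_D)$ be the coefficient of $\xi_1\cdots\xi_D$ in $\psi(\sum_k\xi_kx_k)$. Since $\hat\psi(x^D)=D!\,\psi(x)$, the linear map $\psi\mapsto\hat\psi$ is injective. Comparing dimensions shows that it is bijective.

We first eliminate the other workers. The partition into $D$ groups used for this is familiar from converses for multiplicative and homomorphic secret sharing~\cite{biw,fikw}.

\begin{proposition}\label{prop:one}
There are a distribution on keys, a linear map $\psi\mapsto B_\psi\in\Hom(\cQ,\FF^N)$, and injective linear maps $E_{\kappa,1},\dots,E_{\kappa,D}:\FF^m\to\FF^M$ with the following properties. For every $\kappa$ in the support and every $v=\prod_kE_{\kappa,k}x_k\in\cQ$,
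\begin{equation}\label{eq:id}
\Lambda_\kappa B_\psi v=\hat\psi(x_1\cdots x_D),\qquad H_\kappa B_\psi v=0.
\end{equation}
Moreover, for every $e\in\FF^N$,
\begin{equation}\label{eq:snd}
\Pr_\kappa[H_\kappa e=0\text{ and }\Lambda_\kappa e\ne0]\le\epsilon.
\end{equation}
\end{proposition}
\begin{proof}
Take $x=0$. Given its share and hint, worker~$1$ can add to its response the vector $e$ that maximizes the conditional probability of the event in~\eqref{eq:snd}. This attack succeeds with probability at most $\epsilon$. Hence, for some share $y^*$ and some hint, \eqref{eq:snd} holds for all $e$ under the conditional distribution of the key. We use this distribution. All keys in its support give worker~$1$ the same response polynomial $R_\psi$. For each of them, some noise vector $z_\kappa$ gives worker~$1$ the share $y^*$ on input $0$.

Partition the other workers into groups $G_1,\dots,G_D$ of size $T$, and fix $\kappa$. The shares of $G_k$ are uniform on a coset that does not depend on $x$. So there is a linear map $J_k$ with $A_{i,\kappa}+Z_{i,\kappa}J_k=0$ for all $i\in G_k$. Put $E_{\kappa,k}=A_{1,\kappa}+Z_{1,\kappa}J_k$. Run the scheme with
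\[
x=\sum_k\xi_kx_k,\qquad z=z_\kappa+\sum_k\xi_kJ_kx_k .
\]
Worker~$1$ receives $y^*+\sum_k\xi_kE_{\kappa,k}x_k$, while the shares of $G_k$ do not involve $\xi_k$.

The output and check equations hold for all $\xi\in\FF^D$ and have degree less than $q$. They are therefore polynomial identities. Only worker~$1$ contributes to the coefficient of $\xi_1\cdots\xi_D$. Define $B_\psi(a_1\cdots a_D)$ as that coefficient in $R_\psi(y^*+\sum_k\xi_ka_k)$. It is symmetric and multilinear in $a_1,\dots,a_D$, so $B_\psi$ is well defined, and~\eqref{eq:id} follows.

The equations~\eqref{eq:id} are linear in the pair $(\psi,B_\psi)$. We may thus keep $B_\psi$ for $\psi$ in a basis and extend linearly. Finally, if $E_{\kappa,k}x=0$, then~\eqref{eq:id} gives $\hat\psi(x^D)=0$ for all $\psi$, and so $x=0$.
\end{proof}

From now on, all keys lie in this support. By Proposition~\ref{prop:one}, we have $M\ge m$, each $\Lambda_\kappa$ has rank $n$, and $t\ge0$. The next proposition explains the threshold: below double upload, the output maps of any two keys are close in rank, up to a scalar.

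\begin{proposition}\label{prop:rank}
If $M<2m$, then for any keys $\kappa,\kappa'$ there is a scalar $\lambda\ne0$ with $\rank(\Lambda_\kappa-\lambda\Lambda_{\kappa'})\le t$.
\end{proposition}
\begin{proof}
The claim is trivial if $t\ge n$, so assume that $N<2n$. Two $m$-dimensional subspaces of $\FF^M$ intersect nontrivially. Hence there are nonzero $x_k,x_k'$ with $E_{\kappa,k}x_k=E_{\kappa',k}x_k'$ for each $k$. Let $v\in\cQ$ be the product of these $D$ common vectors. Put $a=\prod_kx_k$ and $a'=\prod_kx_k'$. Both are nonzero, because a symmetric algebra is an integral domain. By~\eqref{eq:id},
\[
\Lambda_\kappa B_\psi v=\hat\psi(a),\qquad\Lambda_{\kappa'}B_\psi v=\hat\psi(a').
\]
If $a$ and $a'$ were linearly independent, the pair on the right would range over all of $\FF^{2n}$. This is impossible, since it is determined by $B_\psi v\in\FF^N$. So $a=\lambda a'$ for some $\lambda\ne0$. The matrix $\Lambda_\kappa-\lambda\Lambda_{\kappa'}$ then vanishes on the subspace formed by all the vectors $B_\psi v$. This subspace has dimension at least $n$, because $\Lambda_\kappa$ maps it onto $\FF^n$.
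\end{proof}

Next, we express soundness in terms of dimensions. For a set $\cK$ of keys, put
\[
\cC(\cK)=\sum_{\kappa\in\cK}\row H_\kappa,\qquad\cW(\cK)=\cC(\cK)+\sum_{\kappa\in\cK}\row\Lambda_\kappa .
\]

\begin{proposition}\label{prop:keys}
Some nonempty set $\cK$ satisfies $\dim\cW(\cK)-\dim\cC(\cK)\le2\epsilon N$.
\end{proposition}
\begin{proof}
Let $\cK_0$ be the set of all keys, and let $\cK_{i+1}=\{\kappa\in\cK_i:\row\Lambda_\kappa\subseteq\cC(\cK_i)\}$. Take $e$ uniform in $\cC(\cK_i)^\perp$. For each $\kappa\in\cK_i\setminus\cK_{i+1}$, we have $H_\kappa e=0$, and $\Lambda_\kappa e\ne0$ with probability at least $1/2$. Averaging~\eqref{eq:snd} over $e$ gives $\Pr[\cK_i\setminus\cK_{i+1}]\le2\epsilon$. So $\cK_i$ is nonempty for $0\le i<1/(2\epsilon)$, and there are at least $1/(2\epsilon)$ such indices. Since $\cW(\cK_{i+1})\subseteq\cC(\cK_i)$, the differences $\dim\cW(\cK_i)-\dim\cC(\cK_i)$ sum to at most $N$. One of them is therefore at most $2\epsilon N$.
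\end{proof}

We can now prove the converse. If the responses are too short, a dimension count produces many $\psi$ for which $B_\psi$ has no larger rank than $\hat\psi$. The images of these maps pass the checks of all keys at once, and Proposition~\ref{prop:keys} limits how many such $\psi$ there can be.

\begin{theorem}[Converse]\label{thm:low}
Consider an $\epsilon$-sound universal linear scheme in characteristic greater than $D$. Suppose that a worker receives $M\le um$ symbols and returns $N=n+t$ symbols. Then
\[
n-2\epsilon N\le(u^D-1)\cdot
\begin{cases}
N&\text{always},\\
2t&\text{if }M<2m,\\
t&\text{if the output is key-free}.
\end{cases}
\]
In particular, $M\le2m-1$ implies $t\ge(1-2\epsilon)n/2^{D+1}$.
\end{theorem}
\begin{proof}
Take $\cK$ from Proposition~\ref{prop:keys}. Write $\cC$ and $\cW$ for its two spaces, and put $\delta=\dim\cW-\dim\cC$. Fix a key in $\cK$ and label it $0$. In the three cases, put $r=n$, $r=t$ and $r=0$, respectively. Then there are scalars $\lambda_\kappa\ne0$ with
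\[
\rank(\Lambda_\kappa-\lambda_\kappa\Lambda_0)\le r\qquad\text{for all }\kappa\in\cK .
\]
In the second case this is Proposition~\ref{prop:rank}, and in the other two we take $\lambda_\kappa=1$. We will show that
\begin{equation}\label{eq:count}
(n-\delta)p\le(t+r)(P-p).
\end{equation}

\noindent\textit{Setup.} Define $\nu_\kappa:\cP\to\cQ$ on the monomial basis by $e_{i_1}\cdots e_{i_D}\mapsto\prod_kE_{\kappa,k}e_{i_k}$, where $i_1\le\dots\le i_D$. By~\eqref{eq:id},
\begin{equation}\label{eq:nu}
\Lambda_\kappa B_\psi\nu_\kappa=\hat\psi,\qquad H_\kappa B_\psi\nu_\kappa=0 .
\end{equation}
Since $\hat\psi$ is arbitrary, $\nu_\kappa$ is injective. Restrict each $B_\psi$ to $\cQ'=\sum_{\kappa\in\cK}\nu_\kappa\cP$, and regard its values as elements of $\FF^N/\cW^\perp$. The dual of this quotient is $\cW$. For $\kappa\in\cK$, the maps $\Lambda_\kappa$ and $H_\kappa$ are defined on the quotient, and~\eqref{eq:nu} still holds.

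Put $\delta_1=\dim(\cC+\row\Lambda_0)-\dim\cC$, which equals $\dim\Lambda_0(\cC^\perp)$. Extend the $n$ rows of $\Lambda_0$ to a basis of $\cC+\row\Lambda_0$, using rows of the matrices $H_\kappa$ with $\kappa\in\cK$. Extend this to a basis of $\cW$ with $\delta-\delta_1$ further vectors. Let $\mathcal B$ be the set of all added vectors, so that $|\mathcal B|\le t$. Also extend a basis of $\nu_0\cP$ to a basis of $\cQ'$, using at most $P-p$ vectors $v_i=\nu_{\kappa_i}a_i$ with $\kappa_i\in\cK$ and $a_i\in\cP$.

\noindent\textit{Counting conditions.} Let $\mathcal S$ be the space of all $\psi$ that satisfy
\begin{align}
\phi B_\psi&=0\quad\text{for all }\phi\in\mathcal B,\label{eq:A}\\
(\Lambda_{\kappa_i}-\lambda_{\kappa_i}\Lambda_0)B_\psi v_i&=0\quad\text{for all }i.\label{eq:B}
\end{align}
If $\phi$ is a row of $H_\kappa$, then $\phi B_\psi$ already vanishes on $\nu_\kappa\cP$. It therefore imposes at most $P-p$ linear conditions on $\psi$. Each of the other $\delta-\delta_1$ vectors of $\mathcal B$ imposes at most $P$. The equations~\eqref{eq:B} impose at most $r(P-p)$. Hence
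\begin{equation}\label{eq:S}
\dim\mathcal S\ge np-(t+r)(P-p)-(\delta-\delta_1)p .
\end{equation}

\noindent\textit{Bounding $\mathcal S$.} Let $\psi\in\mathcal S$. By~\eqref{eq:A}, the map $\Lambda_0$ is injective on $\im B_\psi$. By~\eqref{eq:nu} and~\eqref{eq:B},
\[
\Lambda_0B_\psi\nu_0=\hat\psi,\qquad\Lambda_0B_\psi v_i=\lambda_{\kappa_i}^{-1}\hat\psi(a_i).
\]
So $\Lambda_0$ maps $\im B_\psi$ into $\im\hat\psi$, and $\rank B_\psi\le\rank\hat\psi$. On the other hand, \eqref{eq:nu} gives $\rank(B_\psi\nu_\kappa)\ge\rank\hat\psi$ for every $\kappa\in\cK$. It follows that $\im(B_\psi\nu_\kappa)=\im B_\psi$, and so $H_\kappa B_\psi=0$, for every $\kappa\in\cK$. Thus $\cC$ annihilates $\im B_\psi$, and $\im\hat\psi\subseteq\Lambda_0(\cC^\perp)$. This shows that $\dim\mathcal S\le\delta_1p$, which together with~\eqref{eq:S} proves~\eqref{eq:count}.

\noindent\textit{Conclusion.} Since $m\le M\le um$, we have $P/p=\prod_{j=0}^{D-1}\frac{M+j}{m+j}\le u^D$. The three bounds now follow from~\eqref{eq:count} and $\delta\le2\epsilon N$. For the last assertion, we may assume that $\epsilon\le1/2$. The second bound with $u=2$ gives $(1-2\epsilon)n\le(2^{D+1}-2+2\epsilon)t\le2^{D+1}t$.
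\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $(u,\tau)$ is achievable. Divide the bounds of Theorem~\ref{thm:low} by $n$ and let $\epsilon\to0$. This gives $1+\tau\ge\theta$ always, $2\tau\ge\theta$ if $u<2$, and $\tau\ge\theta$ for key-free output. These are the lower bounds in (b), (c) and (d), since $\theta=c$ in (d). The lower bound in (a) is $t\ge0$.

For the upper bounds, apply Proposition~\ref{prop:comp} with $\ell=1$. Use Theorem~\ref{thm:C} for (a), Theorem~\ref{thm:D} for (b) and (c), and Theorem~\ref{thm:E} for (d). In each case, take $m$ and $n$ large, and then take $q$ to be a sufficiently large prime.
\end{proof}

\begin{remark}
The restriction to $DT+1$ workers matters. With $(D+1)T+1$ workers, the Master Node can share the key itself, as in~\cite{zw}. The workers then evaluate $(s-\kappa)\sum_is^{i-1}\psi^{(i)}(x)$, which has degree $D+1$ in $(x,\kappa)$. The upload is $m+1$ and the download is $n+1$.
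\end{remark}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:ex} gives the costs per worker for Example~\ref{ex:one}. The first three rows are derived from~\cite[Tables~I and~II]{kkk}. Scheme~4C uploads seven matrices rather than eight, because $X_3'$ is never used. Its upload and download are both smaller than those of Schemes~4A and~4B. It needs more matrix products than Scheme~4B, and its error bound is $n/q$ rather than $O(1/q)$.

\begin{table}[h]
\centering
\caption{Costs per worker for Example~\ref{ex:one}. Each matrix has $n$ entries.}\label{tab:ex}
\begin{tabular}{|l|c|c|c|}
\hline
Method&Upload&Download&Matrix products\\\hline
Scheme 4 (no verification)&$4n$&$n$&$4$\\
Scheme 4A&$9n$&$2n$&$8$\\
Scheme 4B&$7(\sqrt n+1)^2$&$(\sqrt n+1)^2$&$4$\\
Scheme 4C&$7n$&$n+1$&$7$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:tau} evaluates Theorem~\ref{thm:main}. For comparison, Scheme~4A has $u=2$ and overhead $1$. In degree ten, for example, $25\%$ more upload asymptotically permits verification with $12.1\%$ more download. Every universal linear scheme with that upload needs at least $6\%$ more.

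\begin{table}[h]
\centering
\caption{Intervals containing $\tau_D(u)$, rounded outward.}\label{tab:tau}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$D$&$u=1.1$&$u=1.25$&$u=1.5$&$u\to2^-$&$u=2$\\\hline
$2$&$[3.76,4.77]$&$[0.88,1.78]$&$[0.4,0.8]$&$[1/6,1/3]$&$0$\\
$3$&$[2.02,3.03]$&$[0.52,1.05]$&$[0.21,0.43]$&$[1/14,1/7]$&$0$\\
$10$&$[0.31,0.63]$&$[0.060,0.121]$&$[0.008,0.018]$&$[1/2046,1/1023]$&$0$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

Over a large field, arbitrary polynomials can be verified at the recovery threshold of~\cite{kkk} with double upload and one additional symbol per response. For one evaluation by a universal linear scheme in characteristic greater than $D$, any smaller upload forces an overhead proportional to the output length. We determined the asymptotic overhead exactly for key-free output, and to within a factor of two in general.

Closing this factor for $1<u<2$ remains open, as does finding an explicit version of Scheme~4D. Our converse makes no claim about batches with $\ell>1$, about schemes tailored to particular functions such as Scheme~4B, or about decoders whose coefficients depend on the data or the noise.

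\begin{thebibliography}{99}
\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security and privacy,'' in \emph{Proc. AISTATS}, 2019.
\bibitem{kkk} W. Kim, S. Kruglik, and H. M. Kiah, ``Verifiable coded computation of multiple functions,'' arXiv:2212.07091.
\bibitem{zw} L. F. Zhang and H. Wang, ``Multi-server verifiable computation of low-degree polynomials,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2022.
\bibitem{two} S. Kruglik, S. H. Dau, H. M. Kiah, and H. Wang, ``Two-server private information retrieval with optimized download rate and result verification,'' arXiv:2301.11730.
\bibitem{twice} S. Kruglik, S. H. Dau, H. M. Kiah, H. Wang, and L. F. Zhang, ``Querying twice to achieve information-theoretic verifiability in private information retrieval,'' \emph{IEEE Trans. Inf. Forensics Security}, 2024.
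\bibitem{ring} P. Ke, L. F. Zhang, H. Wang, and L.-P. Wang, ``Efficient DPF-based error-detecting information-theoretic private information retrieval over rings,'' arXiv:2604.00411.
\bibitem{hof} C. Hofmeister, R. Bitar, M. Xhemrishi, and A. Wachter-Zeh, ``Secure private and adaptive matrix multiplication beyond the Singleton bound,'' arXiv:2108.05742.
\bibitem{tang} T. Tang, R. E. Ali, H. Hashemi, T. Gangwani, S. Avestimehr, and M. Annavaram, ``Adaptive verifiable coded computing: Towards fast, secure and private distributed machine learning,'' arXiv:2107.12958.
\bibitem{fikw} I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, ``On the download rate of homomorphic secret sharing,'' arXiv:2111.10126.
\bibitem{amd} R. Cramer, Y. Dodis, S. Fehr, C. Padr\'o, and D. Wichs, ``Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors,'' in \emph{Proc. EUROCRYPT}, 2008.
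\bibitem{gipst} D. Genkin, Y. Ishai, M. Prabhakaran, A. Sahai, and E. Tromer, ``Circuits resilient to additive attacks with applications to secure computation,'' in \emph{Proc. STOC}, 2014.
\bibitem{rabin} M. O. Rabin, ``Fingerprinting by random polynomials,'' Tech. Rep., Harvard University, 1981.
\bibitem{gx} V. Guruswami and C. Xing, ``List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound,'' in \emph{Proc. STOC}, 2013.
\bibitem{lms} M. Levi, J. Mosheiff, and N. Shagrithaya, ``Random Reed--Solomon codes and random linear codes are locally equivalent,'' arXiv:2406.02238.
\bibitem{matdot} S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, ``On the optimal recovery threshold of coded matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~1, 2020.
\bibitem{biw} O. Barkol, Y. Ishai, and E. Weinreb, ``On $d$-multiplicative secret sharing,'' \emph{J. Cryptology}, vol.~23, no.~4, 2010.
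\end{thebibliography}

\end{document}
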